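\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,braket,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{fact}[definition]{Fact}
\newtheorem{notation}[definition]{Notation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\e}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lg}{\mathcal{L}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\title{Query-Optimal Parallel Unitary Process Tomography\\
with Single-Qudit Measurements and Limited Entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
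\maketitle

\begin{abstract}
A $d$-dimensional unitary can be learned to diamond distance $\e$ from $O(d^2/\e)$ parallel queries, and this rate is optimal. The known parallel protocols at or near this rate entangle all of the queried qudits and end with a collective measurement. We attain the optimal rate in one parallel layer of queries with no ancillas and with a probe that is a product of blocks of at most $d/\e$ qudits. Every qudit is measured separately, in bases chosen adaptively over at most $1+\log_2(1/\e)$ rounds. We also determine the query complexity for intermediate circuit shapes. Suppose that the queries are grouped into experiments of width $w$ and depth $t$, that only classical information enters each experiment, and that each query suffers depolarizing noise of known strength $\gamma\le1/2$. For success probability $2/3$ and $\e$ below an absolute constant, the query complexity is
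\[
\Theta\left(\frac{d^2}{\e}+\frac{d^3}{t(w+d)\e^2}+\frac{\gamma d^2}{\e^2}\right).
\]
In particular, for small $\e$ the block size $d/\e$ is optimal up to a constant factor.
\end{abstract}

\section{Introduction}

\emph{Unitary process tomography} asks for a classical description of an unknown gate $U\in\mathrm U(d)$ that is available only as a black box. We measure the error in diamond distance, which takes the worst case over all inputs, and we count the applications, or \emph{queries}, of the gate.

The queries can be arranged in different shapes. A \emph{sequential} protocol passes one qudit through the gate many times and relies on long coherence. A \emph{parallel} protocol passes many qudits through the gate once each and relies on entanglement. The query count alone does not say how much of either resource is needed, or how complicated the final measurement has to be.

Haah, Kothari, O'Donnell and Tang~\cite{HKOT} proved that error $\e$ requires $\Omega(d^2/\e)$ queries, and they matched this bound with an adaptive sequential protocol. The parallel constructions of~\cite{YRC,HLSZY} give $O(d^{5/2}/\e)$. Scully and Zhou~\cite{SZ} lowered this to $O(d^2\log(d)/\e)$. Independently, He, Li and Yang~\cite{HLY} reached the optimal order, with at most $8\pi d^2/\e$ parallel queries.

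The last two protocols follow the covariant scheme of~\cite{Bisio}. They entangle all queried qudits with one another and with a reference system, and they finish with one collective measurement. In such schemes the reference can often be traded for multiplicity spaces~\cite{Kahn}, but the global entanglement and the collective measurement remain. If each qudit must be measured separately, the best parallel bound we know of is $O(d^2/\e^2)$~\cite{HKOT}. Scully and Zhou also leave two questions open. What is the complexity for shapes between the two extremes? And why does the polynomial advantage of sequential circuits in metrology~\cite{IF,Yuan} not appear in tomography?

We show that the optimal parallel rate needs neither global entanglement nor a collective measurement, and we obtain a tight tradeoff that addresses both questions. Our results allow noisy queries; the setting of~\cite{SZ,HLY} is the case $\gamma=0$.

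\begin{definition}[Tomography problem]\label{def:problem}
Let $d\ge2$, $\e,\eta\in(0,1)$ and $\gamma\in[0,1/2]$ be known. A \emph{query} to $U\in\mathrm U(d)$ is one use of the channel
\[
\rho\mapsto(1-\gamma)U\rho U^\dagger+\gamma\Tr(\rho)I/d .
\]
A protocol solves the \emph{tomography problem} with query complexity $n$ if it always makes at most $n$ queries and, for every $U$, outputs a unitary $\widehat U$ with $d_\diamond(\U(U),\U(\widehat U))\le\e$ with probability at least $1-\eta$.
\end{definition}

\begin{theorem}[Parallel tomography with single-qudit measurements]\label{thm:parallel}
For every $w\in\mathbb N_+$ there is a protocol solving the tomography problem with query complexity
\[
O\left(d\Bigl(d+\log\frac1\eta\Bigr)\Bigl(\frac1\e+\frac{d}{(w+d)\e^2}+\frac{\gamma}{\e^2}\Bigr)\right)
\]
and with the following properties.
\begin{enumerate}
\item All queries are made in a single parallel layer.
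\item There are no ancillas. The probe, which is chosen using classical randomness, is a tensor product of states of at most $w$ qudits each.
\item Each qudit is measured separately in an orthonormal basis. The measurements take at most $1+\log_2(1/\e)$ rounds, and the bases in a round depend on the outcomes of earlier rounds.
\item The classical processing takes time polynomial in $d$, $1/\e$ and $\log(1/\eta)$.
\end{enumerate}
In particular, for $\eta=1/3$, $w=\lfloor d/\e\rfloor$ and $\gamma\le\e$, the query complexity is $O(d^2/\e)$.
\end{theorem}

To describe other shapes, call a protocol a \emph{$(w,t)$-protocol} if it consists of experiments with at most $t$ layers of at most $w$ queries each, and only classical information enters an experiment. Ancillas, adaptivity and joint measurements across experiments are all allowed (Definition~\ref{def:shape}).

\begin{theorem}[Query complexity at every width and depth]\label{thm:shape}
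There is an absolute constant $\e_0>0$ such that the following holds. For all $d\ge2$, $\e\le\e_0$, $\gamma\in[0,1/2]$ and $w,t\in\mathbb N_+$, the least query complexity of a $(w,t)$-protocol solving the tomography problem with $\eta=1/3$ is
\[
\Theta\left(\frac{d^2}{\e}+\frac{d^3}{t(w+d)\e^2}+\frac{\gamma d^2}{\e^2}\right).
\]
The upper bound is attained without ancillas and with adaptive single-qudit measurements.
\end{theorem}

Thus, for $\e\le\e_0$, the rate $O(d^2/\e)$ is attainable exactly when $t(w+d)=\Omega(d/\e)$ and $\gamma=O(\e)$. Theorem~\ref{thm:parallel} entangles fewer qudits at a time than~\cite{HLY} by a factor of order $d$. For small $\e$, neither its block size nor its noise tolerance can be improved by more than a constant factor, even with ancillas and collective measurements.

Several of our ingredients come from earlier work. Halving the error by studying powers of a residual unitary is the bootstrap of~\cite{HKOT}. Our probe is a $d$-level version of Yurke's interferometric state~\cite{Yurke}, and cascades of increasingly squeezed states with feed-forward are known for estimating a single phase~\cite{PS}. Our main technical contribution is to show that counting outcomes on such a probe estimates the whole generator in operator norm, with no loss in $d$. The lower bound adapts the van Trees method~\cite{GL} and Fisher information bounds for $\mathrm{SU}(d)$~\cite{IF,Yuan}, for limited entanglement~\cite{Hyllus,Toth} and for noisy channels~\cite{FI,DM}.

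The closest recent work on restricted resources is that of Zheng, Wang, Yu and Zhang~\cite{ZWYZ}, who study limited memory when there is no feedback at all. They also refine a linearized generator and use a Gaussian prior for their lower bound, and their ancilla-free sequential protocol uses $O(\min\{d^2/\e^2,d^{5/2}/\e\})$ queries. For separately measured single queries, the order $d^2/\e^2$ was already known~\cite{HKOT,CO}. High-confidence bounds for parallel protocols appear in~\cite{YOPG}, and we make no claim of optimality in $\eta$.

\section{Preliminaries}

\subsection{Unitaries and diamond distance}

\begin{notation}
$\U(U)$ is the channel $\rho\mapsto U\rho U^\dagger$, and $d_\diamond(\mathcal E_1,\mathcal E_2)=\|\mathcal E_1-\mathcal E_2\|_\diamond$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. For a matrix $B$ we put $\im B=(B-B^\dagger)/(2i)$, and $B^\circ$ is $B$ with its diagonal set to zero. The standard basis of $\mathbb C^d$ is $e_1,\dots,e_d$, and $\one=\sum_je_j$. For a complex random variable, $\Var Z=\E|Z-\E Z|^2$. Implied constants are absolute. Running times count arithmetic operations and standard matrix decompositions, and ignore finite precision.
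\end{notation}

\begin{fact}[\cite{HKOT}]\label{fact:dist}
Let $\dist(U,V)=\min_{\vartheta\in\mathbb R}\|U-e^{i\vartheta}V\|$. Then
\[
\dist(U,V)\le d_\diamond(\U(U),\U(V))\le2\dist(U,V).
\]
\end{fact}

\begin{fact}[{\cite[Theorem 1.2]{HKOT}}]\label{fact:hkot}
For $\e$ below an absolute constant, every protocol solving the tomography problem with $\gamma=0$ and $\eta=1/3$ has query complexity $\Omega(d^2/\e)$.
\end{fact}

\begin{lemma}[Approximate logarithm]\label{lem:log}
For $W\in\mathrm U(d)$, define the traceless Hermitian matrix $\Lg(W)=\frac1d\im(\overline{\Tr W}\,W)$.
\begin{enumerate}
\item $\|\Lg(W)-\Lg(W')\|\le2\dist(W,W')$.
\item If $H$ is traceless and Hermitian with spectrum in an interval of length $\ell$, then $\|\Lg(e^{iH})-H\|\le\ell^3/6$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. $\Lg$ ignores global phases, and $|\Tr B|\le d\|B\|$ for every $B$. Apply the triangle inequality.

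2. Let $h_j$ be the eigenvalues of $H$. In an eigenbasis of $H$, the matrix $\Lg(e^{iH})$ is diagonal with entries $\frac1d\sum_l\sin(h_j-h_l)$, while $h_j=\frac1d\sum_l(h_j-h_l)$. Now use $|\sin h-h|\le|h|^3/6$.
\end{proof}

\subsection{Circuit shapes}

\begin{definition}[$(w,t)$-protocol]\label{def:shape}
An \emph{experiment} is a fixed circuit acting on freshly prepared qudits and ancillas. It has at most $t$ layers, each consisting of at most $w$ queries on distinct qudits, with arbitrary known channels in between. A \emph{$(w,t)$-protocol} runs finitely many experiments and deposits their outputs in a quantum memory. After each experiment it may apply any instrument with finitely many outcomes to the memory, and it may choose the next experiment from the outcomes so far. A final POVM on the memory produces $\widehat U$. Registers have arbitrary finite dimension, and classical randomness is free.
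\end{definition}

For example, consider a parallel protocol whose probe is a mixture of products of blocks, where each block has at most $w$ queried qudits and its own ancillas. This is a $(w,1)$-protocol, whatever its final measurement.

\subsection{Two estimation routines}

The following routines are proved correct in Appendix~\ref{app:routines}. The first is classical. It assumes only second moments of $y$, yet it loses no factor of $\log d$.

\begin{lemma}[Cross-covariance estimation]\label{lem:cross}
For every $\zeta\in(0,1)$ there is a constant $C_\zeta$ with the following property. Let $(x,y)$ be a random pair of vectors in $\mathbb C^d$, where $x$ is uniform on the sphere of radius $\sqrt d$ and $\E[yy^\dagger]\preceq I$. From $M=\lceil C_\zeta(d+\log(1/\eta))\rceil$ independent copies of $(x,y)$, one can compute in time polynomial in $M$ a matrix $\widehat\Sigma$ such that $\|\widehat\Sigma-\E[yx^\dagger]\|\le\zeta$ with probability at least $1-\eta$.
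\end{lemma}

The second routine is a version of the base algorithm of~\cite{HKOT} that tolerates noise.

\begin{lemma}[Coarse estimate]\label{lem:coarse}
With $O(d(d+\log(1/\eta)))$ queries on unentangled qudits, nonadaptive single-qudit basis measurements and polynomial-time processing, one can find a unitary $V$ such that $\dist(U,V)\le1/5$ with probability at least $1-\eta$.
\end{lemma}

\section{Results}

\subsection{The optimal protocol}

Suppose that $sd$ qudits are each prepared in the state $\one/\sqrt d$ and then measured in the standard basis. A typical rotation of size $\delta$ changes the number of outcomes $j$ by about $s\delta$, against shot noise of size $\sqrt s$. Our probe has a signal of the same order, but without the rotation each count takes only two values. It therefore yields $d$ informative counts already at $s\approx1/\delta$.

\begin{definition}[Probe state]\label{def:probe}
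For $m\in\mathbb Z_{\ge0}^d$, let $\ket m$ be the normalized uniform superposition of all strings in which each symbol $j$ occurs $m_j$ times. Let $s\in\mathbb N_+$. If $s\ge2$, draw $k=(s-1)d+\mathrm{Binomial}(d,1/2)$ and set
\[
\ket\psi\ \propto\sum_{\substack{m\in\{s-1,s\}^d\\ m_1+\dots+m_d=k}}\ket m,\qquad \nu=s-\frac12,\qquad\lambda=\frac s4 .
\]
If $s=1$, set $k=d$, $\ket\psi=(\one/\sqrt d)^{\otimes d}$ and $\nu=\lambda=1$. In both cases $\ket\psi$ is a state of $k\le sd$ qudits.
\end{definition}

\begin{definition}[Counting run]\label{def:run}
A \emph{counting run} with parameters $s,\tau\in\mathbb N_+$ and $V,R\in\mathrm U(d)$ proceeds as follows.
\begin{enumerate}
\item Prepare $R^{\otimes k}\ket\psi$.
\item On every qudit, repeat $\tau$ times a query followed by $V^\dagger$.
\item Measure every qudit in the basis $\{Re_j\}$, and let $N_j$ be the number of outcomes $j$.
\item With $p=(1-\gamma)^\tau$, return
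\[
y=Rz,\qquad z_j=\frac{N_j-p\nu-(1-p)k/d}{p\lambda}.
\]
\end{enumerate}
\end{definition}

\begin{definition}[Protocol $\mathcal A(w,t)$]\label{def:protocol}
Let $\delta_j=2^{-j}/5$, and let $J\ge0$ be the least integer with $\delta_J\le\e/2$. Let $s_{\max}=\max\{1,\lfloor w/d\rfloor\}$. Obtain $V_0$ from Lemma~\ref{lem:coarse} with failure probability $\eta/2$. For $j=0,\dots,J-1$, carry out the following round, where $\delta=\delta_j$.
\begin{enumerate}
\item With the convention $1/0=\infty$, set
\[
\tau=\Bigl\lfloor\min\Bigl\{t,\frac1{5\delta},\frac1{2\gamma}\Bigr\}\Bigr\rfloor,\quad
s=\min\Bigl\{s_{\max},\Bigl\lfloor\frac1{\tau\delta}\Bigr\rfloor\Bigr\},\quad
r=\Bigl\lceil\frac1{(s\tau\delta)^2}+\frac{\gamma}{s\tau\delta^2}\Bigr\rceil .
\]
\item To generate one sample, draw a Haar-random $R$. Let $\bar y$ be the mean of $r$ independent counting runs with parameters $s,\tau,V_j,R$. The sample is $\bigl(R\one,\ \bar y/(100\tau\delta)\bigr)$.
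\item Run Lemma~\ref{lem:cross} on independent samples, with $\zeta=1/600$ and failure probability $\eta_j=2^{j-J-1}\eta$. From its output $\widehat\Sigma$, form
\[
\widehat H=100\,\delta\,\frac{d+1}{d}\,\im\widehat\Sigma,\qquad V_{j+1}=V_je^{i\widehat H}.
\]
\end{enumerate}
The output is $\widehat U=V_J$.
\end{definition}

\subsection{Proof of Theorem~\ref{thm:parallel}}\label{sec:upper}

The analysis rests on the first two moments of a counting run.

\begin{proposition}[Moments of a counting run]\label{prop:moments}
Let $y$ be the output of a counting run with Haar-random $R$ and $p\ge1/2$, and let $x=R\one$. Let $W$ equal $(V^\dagger U)^\tau$ up to a global phase, and suppose that $\|W-I\|\le\Delta$. Then, for every unit vector $u$,
\begin{align}
\im\E[yx^\dagger]&=\frac d{d+1}\Lg(W),\label{eq:mean}\\
\E\bigl|\E[u^\dagger y\mid R]\bigr|^2&\le6\Delta^2,\label{eq:signal}\\
\E\Var(u^\dagger y\mid R)&\le\frac{16}{s^2}+1024\Delta^2+\frac{256(1-p)}{s}.\label{eq:noise}
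\end{align}
\end{proposition}

The proof is given in Appendix~\ref{app:moments}. It has four steps.
\begin{enumerate}
\item We split a random diagonal unitary off $R$ and compute the expected counts.
\item Averaging over the diagonal unitary and over $R$ gives \eqref{eq:mean} and \eqref{eq:signal}.
\item We bound the variance of the noiseless counts. The probe is entangled across qudits, but it behaves as a product state across the $d$ levels.
\item We add the variance caused by depolarizing noise.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:parallel} and of the upper bound in Theorem~\ref{thm:shape}]
We analyze $\mathcal A(w,t)$ for all $w$ and $t$. Since $\delta\le1/5$ and $\gamma\le1/2$, the integers $\tau,s,r$ are positive, and $1-p\le\gamma\tau\le1/2$.

\emph{Accuracy.} Condition on the earlier rounds, and suppose that $\dist(U,V_j)\le\delta=\delta_j$. After a change of global phase, the eigenangles of $V_j^\dagger U$ have modulus at most $2\arcsin(\delta/2)\le3\delta/2$. Hence $V_j^\dagger U$ equals $e^{iH}$ up to a phase, where $H$ is traceless with spectrum in an interval of length $3\delta$. In particular $\|H\|\le3\delta$, so Proposition~\ref{prop:moments} applies with $W=e^{i\tau H}$ and $\Delta=3\tau\delta$.

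The choice of $r$ gives $r(\tau\delta)^2\ge s^{-2}+\gamma\tau/s$. For every unit vector $u$ we therefore have
\[
\E|u^\dagger\bar y|^2\le6\Delta^2+\frac1r\Bigl(\frac{16}{s^2}+1024\Delta^2+\frac{256\gamma\tau}s\Bigr)\le(1030\cdot9+256)(\tau\delta)^2\le(100\tau\delta)^2 .
\]
So the samples satisfy the hypothesis of Lemma~\ref{lem:cross}. By \eqref{eq:mean}, except with probability $\eta_j$,
\[
\|\widehat H-\Lg(W)/\tau\|\le100\delta\cdot\frac32\cdot\frac1{600}=\frac\delta4 .
\]
By Lemma~\ref{lem:log} and $\tau\delta\le1/5$, we also have $\|\Lg(W)/\tau-H\|\le(3\tau\delta)^3/(6\tau)\le\delta/4$. It follows that
\[
\dist(U,V_{j+1})\le\|e^{iH}-e^{i\widehat H}\|\le\|H-\widehat H\|\le\delta_{j+1}.
\]
The failure probabilities add up to at most $\eta$. If no stage fails, Fact~\ref{fact:dist} bounds the final error by $2\delta_J\le\e$.

\emph{Query count.} Put $g=s\tau\le1/\delta$ and $\kappa=\gamma+d/(t(w+d))$. If $s=\lfloor1/(\tau\delta)\rfloor$, then $1/g\le2\delta$. Otherwise $s=s_{\max}\ge\max\{1,(w+d)/(3d)\}$, and we use $1/\tau\le2\max\{1/t,5\delta,2\gamma\}$. In both cases $1/g\le10(\delta+\kappa)$. The number of queries per sample is thus at most
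\[
rgd\le d\Bigl(g+\frac1{g\delta^2}+\frac\gamma{\delta^2}\Bigr)=O\Bigl(\frac d\delta+\frac{d\kappa}{\delta^2}\Bigr).
\]
Write $\ell=J-j\ge1$. Minimality of $J$ gives $\delta_j>2^{\ell-2}\e$, and round $j$ uses $O(d+\log(1/\eta)+\ell)$ samples. The sum over $\ell$ converges geometrically. Including the coarse estimate, the query complexity is
\begin{equation}\label{eq:total}
O\left(d\Bigl(d+\log\frac1\eta\Bigr)\Bigl(\frac1\e+\frac\kappa{\e^2}\Bigr)\right).
\end{equation}

\emph{Shape.} A counting run has depth $\tau\le t$ and no ancillas. If $s\ge2$, it has width $k\le sd\le w$. If $s=1$, it consists of $d$ experiments of width $1$. So $\mathcal A(w,t)$ is a $(w,t)$-protocol, and \eqref{eq:total} gives the upper bound in Theorem~\ref{thm:shape}.

Now take $t=1$. The numbers $s$ and $r$, the numbers of samples, and the random choices of $R$ and $k$ do not depend on any measurement outcome. All probes of all rounds can therefore be prepared at the start and queried in one layer. The estimate $V_j$ is needed only after the query, where steps 2 and 3 of a counting run amount to measuring each qudit in the basis $\{V_jRe_l\}_l$. There are $J+1\le1+\log_2(1/\e)$ rounds of measurement. The running time follows from Lemmas~\ref{lem:cross} and~\ref{lem:coarse}. Finally, $w=\lfloor d/\e\rfloor$ gives $d/(w+d)\le\e$. This proves Theorem~\ref{thm:parallel}.
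\end{proof}

\subsection{Proof of Theorem~\ref{thm:shape}}

It remains to prove the lower bound. Let $D=d^2-1$, and let $G_1,\dots,G_D$ be a Frobenius-orthonormal basis of the traceless Hermitian matrices. For $\theta\in\mathbb R^D$ put $H_\theta=\sum_a\theta_aG_a$ and $U_\theta=e^{iH_\theta}$. The next proposition, proved in Appendix~\ref{app:sensitivity}, limits how quickly the output of a protocol can respond to $\theta$.

\begin{proposition}[Sensitivity bound]\label{prop:sens}
Fix the classical randomness of a $(w,t)$-protocol that makes at most $n$ queries. Let $\varphi:\mathrm U(d)\to\mathbb R^D$ be measurable with $\|\varphi\|\le1$ everywhere, and let $\mu(\theta)$ be the mean of $\varphi(\widehat U)$ when $U=U_\theta$. Then, for every $\theta$,
\[
\sum_{a=1}^D\partial_a\mu_a(\theta)\le2\sqrt{nF},\qquad F=\min\{t(w+d),\,d/\gamma\}.
\]
\end{proposition}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:shape}]
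Take a $(w,t)$-protocol that solves the problem with $\eta=1/3$ and query complexity $n$. A noiseless query can simulate a noisy one, so $n=\Omega(d^2/\e)$ by Fact~\ref{fact:hkot}. The other two terms follow once we show that $nF=\Omega(d^3/\e^2)$.

Define $\hat\theta$ by $H_{\hat\theta}=\Lg(\widehat U)$. Let $\varphi(\widehat U)=\hat\theta/\|\hat\theta\|$, or a fixed unit vector if $\hat\theta=0$. Then
\[
\theta\cdot\varphi(\widehat U)\ge\|\theta\|-2\|\hat\theta-\theta\|\qquad\text{and}\qquad\theta\cdot\varphi(\widehat U)\ge-\|\theta\|.
\]
When the protocol succeeds on $U_\theta$, Fact~\ref{fact:dist} and Lemma~\ref{lem:log} give
\[
\|\hat\theta-\theta\|\le\sqrt d\,\|\Lg(\widehat U)-H_\theta\|\le\sqrt d\,\bigl(2\e+\tfrac43\|H_\theta\|^3\bigr).
\]
It succeeds with probability at least $2/3$ for every $\theta$, so
\begin{equation}\label{eq:corr}
\E[\theta\cdot\varphi(\widehat U)\mid\theta]\ge\tfrac13\|\theta\|-\sqrt d\,\bigl(4\e+\tfrac83\|H_\theta\|^3\bigr).
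\end{equation}

Let $\theta$ have independent $N(0,\sigma^2)$ coordinates, with $\sigma=27\e/\sqrt d$. Since $\|\theta\|\ge\sum_a|\theta_a|/\sqrt D$ and $D\ge3d^2/4$,
\[
\E\|\theta\|\ge\sigma\sqrt{2D/\pi}\ge\tfrac23\sigma d=18\e\sqrt d .
\]
For unit vectors $u,v$, the variable $u^\dagger H_\theta v$ is a centered Gaussian of variance at most $\sigma^2$. A union bound over the net of Fact~\ref{fact:tools} gives $\E\|H_\theta\|^3=O((\sigma\sqrt d)^3)=O(\e^3)$. Choose $\e_0$ so small that $\frac83\E\|H_\theta\|^3\le\e$. The mean of \eqref{eq:corr} is then at least $\e\sqrt d$.

For each value of the classical randomness, $\mu$ is a polynomial in the entries of $U_\theta$ and their conjugates, so it is smooth with bounded first derivatives. Gaussian integration by parts and Proposition~\ref{prop:sens} give
\[
\E[\theta\cdot\mu(\theta)]=\sigma^2\,\E\sum_a\partial_a\mu_a(\theta)\le2\sigma^2\sqrt{nF}.
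\]
Averaging over the randomness yields $\e\sqrt d\le2\sigma^2\sqrt{nF}$, that is, $nF\ge d^3/(1458\,\e)^2$.
\end{proof}

\section{Discussion}

Query-optimal parallel tomography can be carried out by preparing permutation-symmetric blocks, measuring single qudits and counting outcomes. Once the width exceeds $d$, a layer of width $w$ is worth $\Theta(w/d)$ sequential queries. Width below $d$ gains only a constant factor.

Theorem~\ref{thm:shape} also explains the contrast with metrology noted in~\cite{SZ}. Without noise there are two constraints, $n=\Omega(d^2/\e)$ and $nt(w+d)=\Omega(d^3/\e^2)$. The second is the metrological one, and it favors depth over width by a factor of order $d$. A fully parallel circuit that meets the first constraint meets the second automatically, so the gap is hidden. It reappears when each experiment is limited to $q$ queries with $d\le q\le1/\e$. Sequential experiments then need $\Theta(d^2/(q\e^2))$ queries in total, and parallel ones need $\Theta(d^3/(q\e^2))$.

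Some questions remain. Our constants are far larger than the $8\pi$ of~\cite{HLY}, and we have not studied the gate cost of the probes. Our noise model is depolarizing with known strength, and preparation, control and measurement are ideal. Finally, the measurement bases are chosen adaptively. We do not know whether blocks of size $O(d/\e)$ suffice for the optimal rate when each block is measured separately in a way fixed in advance.

\appendix

\section{Proof of Proposition~\ref{prop:moments}}\label{app:moments}

\subsection{Preliminaries for the moment bounds}

\begin{fact}[Second quantization]\label{fact:fock}
The map $\ket m\mapsto\ket{m_1}\otimes\dots\otimes\ket{m_d}$ identifies $\bigoplus_k\mathrm{Sym}^k(\mathbb C^d)$ with $d$ bosonic modes. The annihilation operator $a_l$ acts on mode $l$ by $a_l\ket{m_l}=\sqrt{m_l}\ket{m_l-1}$. If $B^{(i)}$ denotes the matrix $B$ acting on qudit $i$, then $\sum_iB^{(i)}$ is identified with $\Gamma(B)=\sum_{l,m}B_{lm}a_l^\dagger a_m$.
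\end{fact}

\begin{lemma}[Mode statistics]\label{lem:modes}
Let $s\ge2$, and let $\xi\in\mathbb C^d$ have entries of modulus $1$. Put
\[
\Psi_\xi=\bigotimes_{l=1}^d\frac{\xi_l^{s-1}\ket{s-1}+\xi_l^s\ket s}{\sqrt2},\qquad b_l=a_l-\sqrt\lambda\,\xi_l .
\]
The operators $a_l^\dagger a_l-\nu$, $b_l$ and $b_l^\dagger$ have mean zero in $\Psi_\xi$, and
\[
\|(a_l^\dagger a_l-\nu)\Psi_\xi\|^2=\tfrac14,\qquad\|b_l\Psi_\xi\|^2\le\|b_l^\dagger\Psi_\xi\|^2\le s.
\]
\end{lemma}
\begin{proof}
The occupation of mode $l$ is uniform on $\{s-1,s\}$, and $\langle a_l\rangle=\frac12\sqrt s\,\xi_l$. The last two squared norms equal $\nu-\lambda$ and $\nu+1-\lambda=3s/4+1/2\le s$.
\end{proof}

\begin{fact}[Random vectors]\label{fact:haar}
Let $v$ be a uniform unit vector in $\mathbb C^d$ and let $P=vv^\dagger$. For every matrix $B$, unit vector $u$ and integer $\ell\ge1$,
\[
\E[\Tr(PB)P]=\frac{B+\Tr(B)I}{d(d+1)},\qquad\E|u^\dagger v|^{2\ell}=\binom{d+\ell-1}{\ell}^{-1}\le\frac{\ell!}{d^\ell}.
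\]
\end{fact}

\subsection{Proof of the moment bounds}

\begin{proof}[Proof of Proposition~\ref{prop:moments}]
\underline{Step 1:} Let $\xi_1,\dots,\xi_d$ be independent uniform phases, independent of $R$, and let $\Xi=\diag(\xi)$. Since $R\Xi$ is Haar-random, we may perform the run with $R\Xi$ in place of $R$. The conditioning in \eqref{eq:signal} and \eqref{eq:noise} then becomes conditioning on $(R,\xi)$. We keep $R$ fixed unless stated otherwise. Put
\[
A=R^\dagger WR,\qquad v=R^\dagger u,\qquad c_j=\bar v_j\xi_j .
\]
Then $x=R\xi$, $y=R\Xi z$ and $u^\dagger y=\sum_jc_jz_j$. Since $\|A-I\|\le\Delta$, every row of $A-I$ has norm at most $\Delta$, and $\|A^\circ\|\le2\Delta$.

Depolarizing noise commutes with unitary channels. The outcomes can therefore be generated in two stages. First, measure $(A\Xi)^{\otimes k}\ket\psi$ in the standard basis, and call the resulting counts $N^0_j$. Second, replace each outcome independently, with probability $1-p$, by a uniform symbol. Given the first stage, $z_j$ has mean $(N_j^0-\nu)/\lambda$.

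Suppose that $s\ge2$. The counts $N_j^0$ are the joint outcomes of the commuting observables $\Gamma(A^\dagger e_je_j^\dagger A)$, which preserve the total number of particles. Measuring that number in $\Psi_\xi$ gives $k$ with the law in Definition~\ref{def:probe} and leaves the state $\Xi^{\otimes k}\ket\psi$. So we may compute the law of $(N_j^0)_j$ in the product state $\Psi_\xi$. There $\langle a_l^\dagger a_m\rangle$ equals $\nu$ if $l=m$ and $\lambda\bar\xi_l\xi_m$ otherwise. Thus
\begin{equation}\label{eq:counts}
\E[N_j^0\mid\xi]=\nu+\lambda\sum_{l\ne m}\bar A_{jl}A_{jm}\bar\xi_l\xi_m .
\end{equation}
For $s=1$ we have $\E[N_j^0\mid\xi]=|(A\xi)_j|^2$, which is again \eqref{eq:counts}. In both cases
\begin{equation}\label{eq:z}
\E[\xi_jz_j\mid\xi]=\sum_{l\ne m}\bar A_{jl}A_{jm}\,\xi_j\bar\xi_l\xi_m .
\end{equation}

\underline{Step 2:} Multiply \eqref{eq:z} by $\bar\xi_{m'}$ and average over $\xi$. Only the term with $l=j$ and $m=m'\ne j$ survives. So $\E[\Xi z\xi^\dagger]$ has off-diagonal entries $\bar A_{jj}A_{jm'}$ and zero diagonal. With $P_j=Re_je_j^\dagger R^\dagger$, this says
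\[
\E[yx^\dagger\mid R]=\sum_j\Tr(P_jW^\dagger)P_jW-\sum_j|A_{jj}|^2P_j .
\]
The second sum is Hermitian. By Fact~\ref{fact:haar}, the first sum averages over $R$ to $(I+\overline{\Tr W}\,W)/(d+1)$. This proves \eqref{eq:mean}.

Next, separate the terms with $l=j$ in \eqref{eq:z}:
\[
\E[u^\dagger y\mid\xi]=\sum_j\bar v_j\bar A_{jj}(A^\circ\xi)_j+\sum_{j,m}\ \sum_{l\notin\{j,m\}}\bar v_j\bar A_{jl}A_{jm}\,\xi_j\xi_m\bar\xi_l .
\]
Distinct Laurent monomials in $\xi$ are orthonormal, and the two sums have none in common. The first sum has mean square at most $\|A^\circ\|^2\le4\Delta^2$. In the second, each monomial occurs at most twice, so its mean square is at most
\[
2\sum_j|v_j|^2\sum_{l\ne j}|A_{jl}|^2\sum_m|A_{jm}|^2\le2\Delta^2 .
\]
This proves \eqref{eq:signal}.

\underline{Step 3:} We claim that
\begin{equation}\label{eq:ideal}
\E\Var\Bigl(\sum_jc_jN_j^0\Bigm|\xi\Bigr)\le1+64s^2\Delta^2 .
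\end{equation}
For $s=1$ the $d$ outcomes are independent. The variance is then at most $\sum_j|v_j|^2|(A\xi)_j|^2$, which has mean $1$.

For $s\ge2$, let $C=\diag(c)$ and $B=A^\dagger CA$, so that $\|B\|_F=\|C\|_F=1$. The variance equals $\|(\Gamma(B)-\langle\Gamma(B)\rangle)\Psi_\xi\|^2$. Substituting $a_l=\sqrt\lambda\,\xi_l+b_l$ in the off-diagonal terms gives
\[
\Gamma(B)-\langle\Gamma(B)\rangle=\sum_lB_{ll}(a_l^\dagger a_l-\nu)+\sqrt\lambda\sum_l(B^\circ\xi)_l\,b_l^\dagger+\sqrt\lambda\sum_m(\xi^\dagger B^\circ)_m\,b_m+\sum_{l\ne m}B_{lm}b_l^\dagger b_m .
\]
Every single-mode operator here has mean zero, and $\Psi_\xi$ is a product state. Terms acting on different sets of modes therefore send $\Psi_\xi$ to orthogonal vectors. By Lemma~\ref{lem:modes}, the four sums applied to $\Psi_\xi$ have squared norms at most
\[
\tfrac14,\qquad\tfrac14s^2\|B^\circ\xi\|^2,\qquad\tfrac14s^2\|\xi^\dagger B^\circ\|^2,\qquad2s^2\|B^\circ\|_F^2,
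\]
where the factor $2$ accounts for the two orderings of a pair $\{l,m\}$. The variance is at most four times their total, namely
\begin{equation}\label{eq:four}
1+s^2\bigl(\|B^\circ\xi\|^2+\|\xi^\dagger B^\circ\|^2+8\|B^\circ\|_F^2\bigr).
\end{equation}

Since $C$ is diagonal, $B^\circ$ is the off-diagonal part of
\[
Z=B-C=A^\dagger C(A-I)+(A^\dagger-I)C .
\]
Hence $\|B^\circ\|_F\le\|Z\|_F\le2\Delta$. The diagonal part of $Z$ maps $\xi$ to a vector of norm at most $\|Z\|_F$, and $\|C\xi\|=1$. So
\[
\|B^\circ\xi\|\le\|Z\xi\|+2\Delta\le\|C(A-I)\xi\|+3\Delta .
\]
Although $C$ depends on $\xi$, the moduli $|c_j|=|v_j|$ do not. Therefore
\[
\E\|C(A-I)\xi\|^2=\sum_j|v_j|^2\sum_m|(A-I)_{jm}|^2\le\Delta^2,
\]
and $\E\|B^\circ\xi\|^2\le16\Delta^2$. The same argument with $C^\dagger$ in place of $C$ gives $\E\|\xi^\dagger B^\circ\|^2\le16\Delta^2$. Inserting these bounds in \eqref{eq:four} proves \eqref{eq:ideal}.

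\underline{Step 4:} Condition on $\xi$ and on the first stage. The final outcomes are then independent. If a qudit has first-stage outcome $j$ and final outcome $j'$, then
\[
\Var(c_{j'})\le\E|c_{j'}-c_j|^2\le2(1-p)\bigl(|v_j|^2+1/d\bigr).
\]
So $\sum_jc_jN_j$ has conditional variance at most $2(1-p)\bigl(\sum_j|v_j|^2N_j^0+k/d\bigr)$. By \eqref{eq:counts}, $\E N_j^0=\nu\le s$, so this has mean at most $4(1-p)s$. The law of total variance now gives
\[
\E\Var(u^\dagger y\mid\xi)\le\frac1{\lambda^2}\Bigl(1+64s^2\Delta^2+\frac{4(1-p)s}{p^2}\Bigr).
\]
Since $\lambda\ge s/4$ and $p\ge1/2$, this proves \eqref{eq:noise}.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:cross} and~\ref{lem:coarse}}\label{app:routines}

\begin{fact}[Nets and Bernstein's inequality, {\cite[Sections 2.8, 4.2 and 4.4]{Ver}}]\label{fact:tools}
There is a set $\mathcal S$ of at most $9^{2d}$ unit vectors in $\mathbb C^d$ such that $\|B\|\le2\max_{u,v\in\mathcal S}|u^\dagger Bv|$ for every matrix $B$.

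Call a complex random variable $Z$ \emph{$K$-subexponential} if $(\E|Z|^\ell)^{1/\ell}\le K\ell$ for all integers $\ell\ge1$. For $0<\beta\le K$, the mean of $M$ independent copies of such a $Z$ is within $\beta$ of $\E Z$, except with probability $4e^{-cM\beta^2/K^2}$. Here $c>0$ is an absolute constant.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:cross}]
Let $\Lambda\ge4$ be a constant depending only on $\zeta$, to be chosen below. Take $C_\zeta\ge1$, so that $M\ge d$.

\underline{Step 1:} We discard a few samples so that the remaining $y_m$ have bounded empirical covariance. This is the barrier method of~\cite{BSS}, used for subsampling as in~\cite{CSV}. Process the samples in order. Let $B_m$ be the sum of $y_iy_i^\dagger$ over the accepted $i\le m$, and let $\omega_m=\Lambda(d+m)$. Accept sample $m$ exactly when doing so leaves
\begin{equation}\label{eq:barrier}
B_m\prec\omega_mI\qquad\text{and}\qquad\Tr(\omega_mI-B_m)^{-1}\le1/\Lambda .
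\end{equation}
This condition holds for $m=0$ and is preserved by a rejection, so it always holds.

Let $Q_0=(\omega_{m-1}I-B_{m-1})^{-1}$ and $Q=(\omega_mI-B_{m-1})^{-1}$. Then $\Tr Q_0-\Tr Q=\Lambda\Tr(Q_0Q)\ge\Lambda\Tr Q^2$. Suppose that
\begin{equation}\label{eq:accept}
y_m^\dagger Qy_m+\frac{y_m^\dagger Q^2y_m}{\Lambda\Tr Q^2}<1 .
\end{equation}
Then $Q^{-1}-y_my_m^\dagger\succ0$, and the Sherman--Morrison formula gives
\[
\Tr(Q^{-1}-y_my_m^\dagger)^{-1}=\Tr Q+\frac{y_m^\dagger Q^2y_m}{1-y_m^\dagger Qy_m}\le\Tr Q+\Lambda\Tr Q^2\le\Tr Q_0 .
\]
So sample $m$ is accepted. Given the earlier samples, the left side of \eqref{eq:accept} has mean at most $\Tr Q+1/\Lambda\le2/\Lambda$. By Markov's inequality, the number of rejections is stochastically dominated by $\mathrm{Binomial}(M,2/\Lambda)$. It is therefore at most $4M/\Lambda$, except with probability $e^{-2M/(3\Lambda)}$. Assume that this bound holds.

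Let $\mathcal G$ be the accepted set, and output $\widehat\Sigma=\frac1M\sum_{m\in\mathcal G}y_mx_m^\dagger$. This takes polynomial time. By \eqref{eq:barrier}, $\frac1M\sum_{m\in\mathcal G}y_my_m^\dagger\preceq2\Lambda I$.

\underline{Step 2:} Fix $u,v\in\mathcal S$. Put $a=u^\dagger y$, $b=x^\dagger v$, $T=\Lambda^2$ and $a'=a\,1_{|a|\le T}$. We have $\E|a|^2\le1$, and $\E|b|^{2\ell}\le\ell!$ by Fact~\ref{fact:haar}. In particular $\E|b|^4\le2$, so
\[
\E\bigl[|b|^21_{|a|>T}\bigr]\le2/T,\qquad\E\bigl[|b|^21_{|b|^2>\sqrt\Lambda}\bigr]\le2/\sqrt\Lambda .
\]
The four variables
\[
a'b,\qquad|a'|^2,\qquad|b|^21_{|a|>T},\qquad|b|^21_{|b|^2>\sqrt\Lambda}
\]
have modulus at most $T^2+|b|^2$, so they are $(T^2+1)$-subexponential. Except with probability $16e^{-c_\Lambda M}$, where $c_\Lambda>0$ depends only on $\Lambda$, their means over all $M$ samples are within $1/T$ of their expectations. On this event,
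\[
\frac1M\sum_m|a_m'|^2\le2,\qquad\frac1M\sum_m|b_m|^21_{|a_m|>T}\le\frac3T,\qquad\frac1M\sum_{m\notin\mathcal G}|b_m|^2\le\frac4\Lambda\sqrt\Lambda+\frac3{\sqrt\Lambda}=\frac7{\sqrt\Lambda}.
\]
Now write
\[
u^\dagger\widehat\Sigma v-\E[ab]=\Bigl(\frac1M\sum_ma_m'b_m-\E[a'b]\Bigr)-\frac1M\sum_{m\notin\mathcal G}a_m'b_m+\frac1M\sum_{m\in\mathcal G}a_mb_m1_{|a_m|>T}-\E\bigl[ab1_{|a|>T}\bigr].
\]
The first term has modulus at most $1/T$. By Cauchy--Schwarz, the other three have moduli at most $\sqrt{14}\,\Lambda^{-1/4}$, $\sqrt{6\Lambda/T}$ and $\sqrt{2/T}$. The total is $O(\Lambda^{-1/4})$, which is at most $\zeta/2$ for large enough $\Lambda$.

A union bound over $\mathcal S\times\mathcal S$ shows that $\|\widehat\Sigma-\E[yx^\dagger]\|\le\zeta$, except with probability $e^{-2M/(3\Lambda)}+16\cdot9^{4d}e^{-c_\Lambda M}$. This is at most $\eta$ for large enough $C_\zeta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coarse}]
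We use the standard linear estimator of a state~\cite{GKKT}. Measuring $\rho$ in a Haar-random basis returns a unit vector $v$ with density $d\,v^\dagger\rho v$ relative to the uniform measure. The matrix $S=(d+1)vv^\dagger-I$ has mean $\rho$ by Fact~\ref{fact:haar}. H\"older's inequality and the same fact give $\E|u^\dagger v|^{2\ell}\le(\ell+1)!/d^\ell$ for every unit vector $u$. By Cauchy--Schwarz, for unit vectors $u,u'$ the variable $u^\dagger Su'$ is $O(1)$-subexponential, with variance at most $6(d+1)^2/d^2\le14$. Put $p=1-\gamma\ge1/2$.

\underline{Step 1:} Query $O(d+\log(1/\eta))$ copies of $e_1$ and average the resulting matrices $S$. By Fact~\ref{fact:tools}, except with probability $\eta/2$, the average is within $1/8$ of $pUe_1e_1^\dagger U^\dagger+\gamma I/d$ in operator norm. Let $f$ be a top unit eigenvector of the average, and let $\alpha=e_1^\dagger U^\dagger f$. Then $p|\alpha|^2\ge p-1/4$, so $|\alpha|\ge1/2$. Condition on such an $f$.

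\underline{Step 2:} Draw $x$ uniformly from the sphere of radius $\sqrt d$, and put $\phi_\pm=e_1\pm x/\sqrt d$. For each sign, query $d$ copies of $\phi_\pm/\|\phi_\pm\|$, and let $S_\pm$ be the average of the resulting matrices $S$. Set
\[
y=\frac{\sqrt d}{2p}\Bigl(\|\phi_+\|^2\bigl(S_+-\tfrac\gamma dI\bigr)-\|\phi_-\|^2\bigl(S_--\tfrac\gamma dI\bigr)\Bigr)f .
\]
The vector $f$ enters only this classical computation, so all probes and bases are chosen nonadaptively. We have
\[
\E[y\mid x]=U(xe_1^\dagger+e_1x^\dagger)U^\dagger f .
\]
Since $\E[xx^\dagger]=I$ and $\E[\bar x_l\bar x_m]=0$, it follows that $\E[yx^\dagger]=\alpha U$, and that $\E|\E[u^\dagger y\mid x]|^2\le4$ for unit $u$. Since $\|\phi_+\|^2+\|\phi_-\|^2=4$, we also have $\Var(u^\dagger y\mid x)\le\frac d{4p^2}\cdot16\cdot\frac{14}d\le224$. Hence $\E[yy^\dagger]\preceq16^2I$.

Apply Lemma~\ref{lem:cross} to $(x,y/16)$ with $\zeta=1/320$ and failure probability $\eta/2$. Each sample costs $2d$ queries. On success, $16\widehat\Sigma/|\alpha|$ is within $1/10$ of the unitary $(\alpha/|\alpha|)U$, so its singular values are within $1/10$ of $1$. The unitary polar factor $V$ of $\widehat\Sigma$ therefore satisfies $\dist(U,V)\le1/5$.
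\end{proof}

\section{Proof of Proposition~\ref{prop:sens}}\label{app:sensitivity}

\begin{proof}
Fix a point $\theta_0$, at which all derivatives are taken. We construct a purification $\Psi_\theta$ of the final state of the protocol with $\sum_a\|\partial_a\Psi\|^2\le nF$.

\underline{Step 1:} By Duhamel's formula, $\partial_aU_\theta=iU_{\theta_0}K_a$, where
\[
K_a=\int_0^1e^{-i\beta H_{\theta_0}}G_ae^{i\beta H_{\theta_0}}\,\mathrm d\beta .
\]
The linear map $G_a\mapsto K_a$ is an average of unitary conjugations, hence a contraction in Frobenius norm. Put $G_0=I/\sqrt d$. For every linear map $\mathcal T$ from matrices to a Hilbert space, it follows that $\sum_{a=1}^D\|\mathcal T(K_a)\|^2\le\sum_{a=0}^D\|\mathcal T(G_a)\|^2$. Moreover, $\sum_{a=0}^DG_a^2=dI$ and $\sum_{a=0}^DG_a\otimes G_a=\mathrm{SWAP}$. So, for any unit vector $\chi$ on $k$ qudits and an ancilla,
\begin{equation}\label{eq:casimir}
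\sum_{a=1}^D\Bigl\|\sum_{j=1}^kK_a^{(j)}\chi\Bigr\|^2\le kd+\sum_{j\ne l}\langle\chi,\mathrm{SWAP}_{jl}\,\chi\rangle\le k(d+k-1).
\end{equation}

\underline{Step 2:} We show that the output of an experiment with $q$ queries has a purification $\psi_\theta$ with
\begin{equation}\label{eq:oneexp}
\sum_a\|\partial_a\psi\|^2\le qF .
\end{equation}
Dilate the known channels to fixed isometries. Dilate each query using the environment $\mathbb C\ket\bot\oplus(E_1\otimes E_2)$, where $E_1$ and $E_2$ are qudits:
\[
Y_\theta\,\phi=\sqrt{1-\gamma}\;(U_\theta\phi)\otimes\ket\bot+\sqrt\gamma\;\ket\Phi\otimes(U'_\theta\phi)_{E_2}.
\]
Here $\ket\Phi$ is maximally entangled between the output and $E_1$. This is a dilation of the query for every choice of unitaries $U'_\theta$. We use two choices.

First take $U'_\theta=U_\theta$, so that $Y_\theta$ is $U_\theta$ followed by a fixed isometry. By the product rule, $\partial_a\psi$ is a sum of at most $t$ vectors, one per layer. By \eqref{eq:casimir}, for a layer of $k\le w$ queries the squared norms of these vectors sum over $a$ to at most $k(w+d)$. Cauchy--Schwarz over the layers gives $\sum_a\|\partial_a\psi\|^2\le qt(w+d)$.

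If $\gamma>0$, we may instead take $U'_\theta=\exp\bigl(-i\frac{1-\gamma}\gamma\sum_a(\theta-\theta_0)_aK_a\bigr)$. At $\theta_0$ this gives
\[
Y^\dagger\partial_aY=0,\qquad(\partial_aY)^\dagger\partial_aY=\frac{1-\gamma}\gamma K_a^2 .
\]
Order the queries in time, breaking ties arbitrarily, and expand $\partial_a\psi$ into $q$ terms, one per query. In the inner product of two distinct terms, all isometries after the later query cancel, and that query contributes $Y^\dagger\partial_aY=0$ or its adjoint. So the terms are orthogonal. By \eqref{eq:casimir} with $k=1$, we get $\sum_a\|\partial_a\psi\|^2\le qd/\gamma$.

The better of the two choices gives \eqref{eq:oneexp}. Multiplying $\psi_\theta$ by a smooth phase, we may also arrange that $\langle\psi,\partial_a\psi\rangle=0$ at $\theta_0$. This projects $\partial_a\psi$ orthogonally to $\psi$, so \eqref{eq:oneexp} is preserved.

\underline{Step 3:} Purify the whole protocol, keeping a copy of the classical history $h$ in the environment. At each stage the state has the form $\Psi=\bigoplus_h\Psi_h$, and phases depending on $h$ and $\theta$ have no observable effect. Pad with empty experiments so that all histories have the same length.

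An instrument acts as an isometry independent of $\theta$, so it leaves $\sum_a\|\partial_a\Psi\|^2$ unchanged. The next experiment, which makes $q_h$ queries on history $h$, replaces $\Psi_h$ by $\Psi_h\otimes\psi^h$. Since $\langle\psi^h,\partial_a\psi^h\rangle=0$,
\[
\|\partial_a(\Psi_h\otimes\psi^h)\|^2=\|\partial_a\Psi_h\|^2+\|\Psi_h\|^2\,\|\partial_a\psi^h\|^2 .
\]
By \eqref{eq:oneexp}, the quantity $\sum_a\|\partial_a\Psi\|^2$ grows by at most $F\sum_h\|\Psi_h\|^2q_h$. This is $F$ times the expected number of queries in that experiment. At the end of the protocol, $\sum_a\|\partial_a\Psi\|^2\le nF$.

\underline{Step 4:} Let $\Pi$ be the final POVM, acting on the memory and the history, and put $O_a=\int\varphi_a\,\mathrm d\Pi$. Then $\mu_a(\theta)=\langle\Psi_\theta,O_a\Psi_\theta\rangle$. Kadison's inequality gives $O_a^2\preceq\int\varphi_a^2\,\mathrm d\Pi$, so $\sum_aO_a^2\preceq I$. By Cauchy--Schwarz,
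\[
\sum_a\partial_a\mu_a=2\operatorname{Re}\sum_a\langle O_a\Psi,\partial_a\Psi\rangle\le2\Bigl(\sum_a\|\partial_a\Psi\|^2\Bigr)^{1/2}\le2\sqrt{nF}.\qedhere
\]
\end{proof}

\end{document}
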